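\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Block}{\texttt{Block}}
\newcommand{\Ready}{\texttt{Ready}}
\newcommand{\Exec}{\texttt{Exec}}
\newcommand{\Finish}{\texttt{Finish}}
\newcommand{\upd}{\mathit{upd}}
\newcommand{\res}{\mathit{res}}
\begin{document}

\title{A Short Proof of Timing-Anomaly Freedom for Deterministic Dynamic Execution on Heterogeneous Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic scheduler can finish later when some of its tasks run faster. Zhu et al.\ showed that such timing anomalies disappear, in a strict cycle-by-cycle sense, under Deterministic Dynamic Execution (DDE). In DDE, the tasks of a DAG run non-preemptively, each on a processor type fixed offline, and start as early as possible in a fixed topological order. Their proof combines four lemmas and two inductions.

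This paper proves the same theorem, in their discrete-time model, from one observation. After every cycle, the started tasks form the longest prefix of the order whose dependencies are met and whose outstanding tasks fit on the platform. Progress can only make this test easier to pass. It follows that an execution that is ahead of another stays ahead, provided that it needs no more time for any task the other has yet to start.
\end{abstract}

\begin{IEEEkeywords}
timing anomaly, dynamic scheduling, heterogeneous systems, monotonicity
\end{IEEEkeywords}

\section{Introduction}
Heterogeneous real-time platforms run dependent tasks on several types of processing units. Dispatching these tasks at runtime makes use of early completions, but it can also cause a \textit{timing anomaly (TA)}: shortening a task lengthens the schedule~\cite{graham}. A simulation in which every task takes its worst-case execution time (WCET) may then underestimate the worst-case response time (WCRT).

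On identical cores, TAs can be removed by restricting when tasks may start~\cite{lazy,chen}. For heterogeneous systems, Zhu et al.~\cite{zhu} proposed Deterministic Dynamic Execution (DDE), which fixes the start order and the processor type of each task and otherwise dispatches without delay. Their main result \cite[Theorem~3]{zhu} is that DDE has no \textit{strict} TA. This property compares two executions task by task and cycle by cycle, beginning at any reachable states of which one is ahead of the other.

Their proof first establishes three lemmas, on forward progress, dependencies and stages. A nested case analysis then handles states that differ in one task. A second induction, through intermediate states, handles the general case.

We replace these steps with an explicit formula for the transition function, from which monotonicity can be read off. No result of~\cite{zhu} is used. The theorem is theirs, and the plan of iterating a monotone transition is that of Hahn and Reineke~\cite{sic}. This paper contributes the following:
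\begin{itemize}
\item A test that decides whether a task has started after the next DDE transition, without simulating the dispatcher (Lemma~1).
\item A short proof of strict TA freedom for non-preemptive DDE in discrete time, for any DAG, any numbers of units, and any number of shortened tasks (Theorem~1).
\end{itemize}
A few printed formulas in~\cite{zhu} have to be read together with the surrounding text. The appendix records how we read them.

\section{Preliminary \& Motivation}
This section fixes the platform and task model and explains the idea of the proof.

\subsection{Heterogeneous System and Task Model}
The platform has $m_r\ge1$ interchangeable processing units of each type $r$. The tasks are the $N$ vertices of a DAG. A task may start only after its predecessors have finished, and it then runs without preemption on one unit of an eligible type. Its execution time is a whole number of scheduling cycles between its best-case execution time (BCET) and its WCET on that type.

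We write $e_j$ for the time allocated to task $j$ in a given execution, and $e$ for the vector of these times. A virtual source or sink is treated as a task with $e_j=0$ and a private type.

\subsection{Motivation}
The natural dispatch test asks whether a unit is free. This test is awkward for comparing executions, because the faster execution may have started more tasks and so have \textit{fewer} free units.

We count something else: among the first $j$ tasks of the order, those that still need a unit, \textit{whether they are running or waiting}. Starting a task does not raise this count, and completing one can only lower it. Because DDE starts tasks in order, this count and the dependencies are enough to determine what it does.

\section{System Modeling}
We use the execution progress model of~\cite{zhu}, written as a single chain.

\subsection{Task Execution Progress Model}
The progress of a task is an element of the chain
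\begin{multline*}
\Block\sqsubset\Ready\sqsubset\cdots\sqsubset(\Exec,2)\\
\sqsubset(\Exec,1)\sqsubset(\Exec,0)\sqsubset\Finish,
\end{multline*}
where the number, called the \textit{tick}, is the remaining execution time. A task is \textit{waiting} if it is in \Block{} or \Ready, and has \textit{started} otherwise.

\subsection{System Execution Progress Model}
A state $c$ gives the progress $c(j)$ of every task $j$. We write $c_1\sqsubseteq c_2$ if $c_1(j)\sqsubseteq c_2(j)$ for all $j$. In a state $c$, task $j$ is
\begin{itemize}
\item \textit{enabled} if all its predecessors are in \Finish;
\item \textit{pending} if $c(j)\sqsubset(\Exec,1)$, that is, if it is waiting or has a tick of at least $2$.
\end{itemize}
As the state advances, tasks can only become enabled and can only cease to be pending.

\subsection{System Execution State Transition}
The transition from $c$ to $\upd_e(c)$ takes one cycle and has three steps.
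\begin{enumerate}
\item \textit{Advance.} Each task that is not pending moves to, or stays in, \Finish{} and holds no unit afterwards. A task at $(\Exec,k)$ with $k\ge2$ keeps its unit and moves to $(\Exec,k-1)$.
\item \textit{Dispatch.} The scheduler selects waiting tasks that are enabled in $c$ and gives each its own free unit. A selected task $j$ moves to $(\Exec,\max(e_j-1,0))$.
\item \textit{Wait.} Each remaining waiting task is in \Ready{} if it is enabled in $c$, and in \Block{} otherwise.
\end{enumerate}
Initially all tasks are in \Block. A state is \textit{valid for $e$} if it is reachable from the initial state under $\upd_e$. In such a state every started task is enabled, and every task $j$ in \Exec{} holds its own unit and has a tick of at most $e_j$.

\section{Definition of Strict Timing Anomaly}
Consider two executions with allocated times $e^1$ and $e^2$, and states $c_1$ and $c_2$ that are valid for $e^1$ and $e^2$, respectively. The two states need not be reached at the same time.

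\textbf{Condition 1.} We have $c_1\sqsubseteq c_2$, and $e^2_j\le e^1_j$ for every task $j$ that is waiting in $c_1$.

\textbf{Definition 1.} (Strict Timing Anomaly Free~\cite{zhu}): A system is \textit{strict TA-free} if every such pair satisfying Condition~1 also satisfies
\begin{equation}
\upd_{e^1}^{\,n}(c_1)\sqsubseteq\upd_{e^2}^{\,n}(c_2)\qquad\text{for all }n\ge0.
\label{eq:free}
\end{equation}

\section{Constraints \& Proof of Timing-Anomaly Freedom}
We state the constraints of~\cite{zhu} and the resulting dispatch rule, and then give the proof.

\subsection{Deterministic Execution Constraints}
\textbf{Constraint 1.} (Resource Allocation): Each task $j$ runs on a unit of a type $\res_j$ chosen offline.

\textbf{Constraint 2.} (Execution Order): The tasks are numbered $1,\dots,N$ in a topological order chosen offline, and task $j$ starts no later than task $j+1$.

DDE delays a task only when it must. Its dispatch step scans the waiting tasks in increasing order. It dispatches $j$ if $j$ is enabled in $c$ and a unit of type $\res_j$ is still free, and it stops at the first task for which this fails. Hence the started tasks of a valid state always form a \textit{prefix} $[k]=\{1,\dots,k\}$, possibly empty.

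\subsection{Formal Proof of TA Freedom under the Constraints}
Call a prefix \textit{admissible in $c$} if all its tasks are enabled in $c$ and, for each type $r$, at most $m_r$ of its tasks of type $r$ are pending in $c$. Shortening an admissible prefix leaves it admissible.

\textbf{Lemma 1.} (Prefix Property) Let $c$ be valid for $e$ under DDE. Task $j$ has started in $\upd_e(c)$ if and only if $[j]$ is admissible in $c$.

\begin{proof}
Let $[k]$ be the set of started tasks in $\upd_e(c)$. They are all enabled in $c$, since each had already started or has just been dispatched. Those that are pending in $c$ are exactly the tasks holding units in $\upd_e(c)$, one unit each. So $[k]$ is admissible, as is every shorter prefix.

If $k<N$, the scan stopped at $k+1$, which is waiting and hence pending. Either $k+1$ is not enabled, or pending tasks of $[k]$ hold all units of its type. In both cases $[k+1]$ is not admissible, and neither is any longer prefix.
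\end{proof}

For a pending task $j$, let $w_j(c)$ be its tick if it has started, and $e_j$ if it is waiting. By Lemma~1, the three steps of the transition reduce to the following formula, in which the first applicable row is used:
\begin{equation}
\upd_e(c)(j)=
\begin{cases}
\Finish & j\text{ not pending},\\
(\Exec,(w_j(c)-1)^+) & [j]\text{ admissible},\\
\Ready & j\text{ enabled},\\
\Block & \text{otherwise}.
\end{cases}
\label{eq:rows}
\end{equation}
Here $x^+=\max(x,0)$, and all tests are evaluated in $c$.

\textbf{Theorem 1.} (\cite[Theorem~3]{zhu}) Under Constraints~1 and~2, with the DDE dispatch rule, the system is strict TA-free.

\begin{proof}
Let $c_1,c_2$ satisfy Condition~1, and fix a task $j$. Since $c_1\sqsubseteq c_2$, every task enabled in $c_1$ is enabled in $c_2$, and every task pending in $c_2$ is pending in $c_1$. So each test in~\eqref{eq:rows} that $c_1$ passes is also passed by $c_2$. Thus $c_2$ uses the same row as $c_1$ or a higher one, and a higher row means more progress.

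If both use the second row, we also need $w_j(c_2)\le w_j(c_1)$. When $j$ has started in $c_1$, this is just $c_1(j)\sqsubseteq c_2(j)$. When $j$ is waiting in $c_1$, we have
\[
w_j(c_2)\le e^2_j\le e^1_j=w_j(c_1).
\]

Therefore $\upd_{e^1}(c_1)\sqsubseteq\upd_{e^2}(c_2)$. The new states are valid, and no started task returns to waiting, so they again satisfy Condition~1. Repeating the step gives~\eqref{eq:free}.
\end{proof}

The WCRT guarantee of~\cite{zhu} follows at once.

\textbf{Corollary 1.} Under DDE with fixed constraints, every execution terminates, and no task finishes later than it does in the all-WCETs execution. That execution therefore attains the WCRT.

\begin{proof}
If $j$ is the first unfinished task, then $[j]$ is admissible, so by~\eqref{eq:rows} task $j$ advances in every cycle until it finishes. This gives termination. For the bound, apply Theorem~1 with both states initial and with $e^1_j$ the WCET of $j$ on $\res_j$.
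\end{proof}

\section{Related Work}
Scheduling anomalies go back to Graham~\cite{graham}, and Manacher~\cite{manacher} gave an early method for stabilizing list schedules. Voudouris et al.~\cite{lazy} and Chen et al.~\cite{chen} designed TA-free dynamic schedulers for identical cores, the latter by imposing order constraints on the vertices. The theorem proved here, with its model and constraints, is due to Zhu et al.~\cite{zhu}. Later work from the same group treats end-to-end latency in a different, time-triggered model~\cite{chains}.

In project scheduling, the rule of starting jobs in list order is known as a job-based priority policy~\cite{stork}. Such policies belong to the linear preselective class~\cite{ms}, whose start times are monotone in the durations. The substance of Corollary~1 is therefore classical.

The shortest other route we know is a recursion in the style of Kiefer and Wolfowitz~\cite{kw}. The start time of $j$ is the maximum of the start time of $j-1$, the finish times of its predecessors, and the $m_{\res_j}$-th largest finish time among earlier tasks of its type. Induction along the list then compares finish times. To obtain Definition~1 this way, one must justify the recursion, restart it from two states with different sets of started tasks, and convert the resulting times back into stages and ticks. Formula~\eqref{eq:rows} acts on the states themselves and needs none of these steps.

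The closest precedents for Lemma~1 concern independent parallel jobs. The limited gang scheduler of Goossens and Berten~\cite{gang} serves jobs in priority order and stops at the first that does not fit. They prove it predictable by induction on the jobs, comparing processor availability. Likewise, in first-come first-served multiserver-job queues, the ordered list of jobs present determines which are in service~\cite{msj}. Lemma~1 applies this view to typed DAG tasks and includes the dependencies in the test.

At the microarchitectural level, Hahn and Reineke~\cite{sic} exclude TAs by showing that the cycle function of a pipeline is monotone in a progress order. Our proof follows that plan, and Lemma~1 is what makes the monotonicity step short.

\section{Conclusion}
DDE starts the longest admissible prefix of a fixed list, and a prefix that is admissible in one state is admissible in every state ahead of it. In the non-preemptive, discrete-time model of~\cite{zhu}, these two facts give strict TA freedom for any number of shortened tasks at once.

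\appendix[Correspondence with the Original Model]
Nothing in this appendix is needed for the proof. Equation numbers refer to~\cite{zhu}.

\textit{Progress order.} The stage comparison in Eqn.~(3) is printed as non-strict, which would make ticks irrelevant. We read it as strict, as the proofs in~\cite{zhu} do. The stage \Exec{} there also names the unit held. We omit the name, since the order ignores it and units of one type are interchangeable.

\textit{Transition.} Our three steps keep the timing of Eqns.~(5)--(11). A unit can be reassigned once its holder's tick is at most $1$, dependencies are tested in the current state, and a dispatched task receives the tick $\max(e_j-1,0)$. Those equations do not include Constraint~2, so we take the dispatch rule from \cite[Sec.~VI-B]{zhu}. Eqn.~(8), as printed, counts even finished tasks as competitors for a unit. We count only tasks that request one, as the proof of \cite[Lemma~3]{zhu} does.

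\textit{Condition 1.} The original names the set of tasks on which $c_2$ is strictly ahead and requires equality elsewhere, which amounts to $c_1\sqsubseteq c_2$. Its clause on allocated times is printed as a conjunction but explained as applying to the tasks that are waiting in $c_1$ or $c_2$. These are exactly the tasks waiting in $c_1$. We use this second reading. It is the weaker hypothesis, so Theorem~1 covers both.

\textit{Schedule diagrams.} In the usual convention for diagrams, there are no virtual nodes, a task holds its unit for exactly $e_j\ge1$ cycles, and a successor may follow it immediately. To obtain this convention, use $e_j+1$ in place of $e_j$, and call a task enabled when none of its predecessors is pending. This notion of being enabled is also preserved as the state advances, which is the only property of it used in Lemma~1 and Theorem~1. Both therefore hold with the same proofs.

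\begin{thebibliography}{12}
\bibitem{graham} R.~L. Graham, ``Bounds on multiprocessing timing anomalies,'' \textit{SIAM J. Appl. Math.}, vol.~17, no.~2, pp.~416--429, 1969.

\bibitem{lazy} P.~Voudouris, P.~Stenstr\"om, and R.~Pathan, ``Timing-anomaly free dynamic scheduling of task-based parallel applications,'' in \textit{Proc. IEEE RTAS}, 2017.

\bibitem{chen} P.~Chen, W.~Liu, X.~Jiang, Q.~He, and N.~Guan, ``Timing-anomaly free dynamic scheduling of conditional DAG tasks on multi-core systems,'' \textit{ACM Trans. Embed. Comput. Syst.}, vol.~18, no.~5s, 2019.

\bibitem{zhu} Y.~Zhu, Y.~Gao, L.~Gong, \textit{et al.}, ``A timing-anomaly free dynamic scheduling on heterogeneous systems,'' arXiv:2601.20445, 2026.

\bibitem{sic} S.~Hahn and J.~Reineke, ``Design and analysis of SIC: a provably timing-predictable pipelined processor core,'' \textit{Real-Time Syst.}, vol.~56, no.~2, pp.~207--245, 2020.

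\bibitem{manacher} G.~K. Manacher, ``Production and stabilization of real-time task schedules,'' \textit{J. ACM}, vol.~14, no.~3, pp.~439--465, 1967.

\bibitem{chains} Y.~Zhu, B.~Zhang, Y.~Gao, \textit{et al.}, ``Scheduling cause-effect chains without timing anomalies in end-to-end latency,'' in \textit{Proc. ACM/IEEE DAC}, 2026, arXiv:2604.09102.

\bibitem{stork} F.~Stork, ``Stochastic resource-constrained project scheduling,'' Ph.D. dissertation, Technische Universit\"at Berlin, 2001.

\bibitem{ms} R.~H. M\"ohring and F.~Stork, ``Linear preselective policies for stochastic project scheduling,'' \textit{Math. Methods Oper. Res.}, vol.~52, pp.~501--515, 2000.

\bibitem{kw} J.~Kiefer and J.~Wolfowitz, ``On the theory of queues with many servers,'' \textit{Trans. Amer. Math. Soc.}, vol.~78, pp.~1--18, 1955.

\bibitem{gang} J.~Goossens and V.~Berten, ``Gang FTP scheduling of periodic and parallel rigid real-time tasks,'' arXiv:1006.2617, 2010.

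\bibitem{msj} W.~Wang, Q.~Xie, and M.~Harchol-Balter, ``Zero queueing for multi-server jobs,'' arXiv:2011.10521, 2020.
\end{thebibliography}

\end{document}
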